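# Stationary volatility without intercept in a nonlinear ARCH model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equation $r_t=\zeta_tQ(a+\sum_{j\ge1}b_jr_{t-j})$ of Doukhan, Grublytė and Surgailis on the boundary $\mathrm{Lip}_Q^2\sum b_j^2=1$ of its contraction region. The innovations are standardized i.i.d. r.v.'s with an atomless law of full support, and the lags with $b_j\ne0$ have g.c.d. one. We show that there is still at most one causal stationary solution with finite variance, unless $Q(a+x)=\pm\mathrm{Lip}_Q|x|$. The exceptional equation $r_t=\zeta_t|\sum b_jr_{t-j}|$ can have a nonzero solution of this kind. For this it is necessary that an explicit energy of $(b_j)$ be finite, and sufficient that its product with $\mathrm E\zeta_0^4$ be small.

The signs of the coefficients matter. There is no nonzero solution if $b_j=O(j^{-3/4})$, or if $b_j\sim\beta j^{d-1}$ with $0<d<1/2$. If $\mathrm E\zeta_0^4<\infty$ and $1/2<\gamma<3/4$, there is one for $b_j\propto\pm j^{-\gamma}\mathbf 1(j>N)$, for almost every choice of signs and all large $N$. Its squares have a fractional Brownian limit with Hurst index $2\gamma-1/2$.

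Quadratic ARCH processes of unit variance that approach the boundary tend to zero in probability if no nonzero solution exists. Otherwise they converge to that solution, provided the energy is small or the asymmetry parameter is asymptotically negligible.

## 1 Introduction

Let $\{\zeta_t,t\in\mathbb Z\}$ be i.i.d. with zero mean and unit variance. Doukhan, Grublytė and Surgailis [6] introduced the conditionally heteroscedastic model

$$r_t=\zeta_tQ(a+X_t),\qquad X_t=\sum_{j=1}^\infty b_jr_{t-j},\tag{1}$$

where $Q$ is Lipschitz with constant $\mathrm{Lip}_Q$ and $B^2:=\sum b_j^2<\infty$. The choice $Q(x)=x$ gives the LARCH model of Giraitis, Robinson and Surgailis [8]. The main nonlinear example is the quadratic model

$$r_t=\zeta_t\sigma_t,\qquad \sigma_t=\sqrt{c^2+(a+X_t)^2}.\tag{2}$$

By ([6], Thm. 4), equation (1) has a unique stationary $L^2$-solution when $\mathrm{Lip}_QB<1$. For (2) with $a\ne0$ this condition is also necessary. The same restriction on $a$ appears in the extension by Grublytė and Škarnulis [11]. Necessity comes from the identity

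$$(1-B^2)\,\mathrm Er_0^2=a^2+c^2,\tag{3}$$

which leaves exactly one case undecided, namely $a=c=0$, $B=1$:

$$r_t=\zeta_t\Big|\sum_{j=1}^\infty b_jr_{t-j}\Big|,\qquad\sum_{j=1}^\infty b_j^2=1.\tag{4}$$

We ask whether (4) has a nonzero stationary solution with finite variance. In other words, can volatility be sustained by past returns alone? By (3), the question also arises whenever (2) is fitted to returns of a given variance and $B$ comes out close to one.

The closest earlier result concerns the integrated ARCH($\infty$) equation $\sigma_t^2=\sum p_jr_{t-j}^2$, where $p_j\ge0$ and $\sum p_j=1$. Giraitis, Surgailis and Škarnulis [9] proved that it has a nonzero solution with finite fourth moment if and only if $\mathrm{Var}(\zeta_0^2)\sum_{l\ge1}u_l^2<1$, where $(u_l)$ is the renewal sequence of $(p_j)$. Related self-sustained processes are the Hawkes processes without ancestors of Brémaud and Massoulié [2] and the power law urns of Hammond and Sheffield [12]. For integrated models with a positive intercept and infinite variance, see Douc, Roueff and Soulier [5].

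All of these have linear feedback with nonnegative weights. Equation (4) is nonlinear, and no Volterra expansion is available for it. Its squared volatility contains the products $b_ib_jr_{t-i}r_{t-j}$, $i\ne j$. These are a negligible remainder in the long memory theorem of [6], but here they can destroy the solution. The absolute value is also essential: without it, the only causal solution with finite variance is zero.

The paper is organized as follows. Section 2 shows that (4) is, up to sign and scale, the only equation (1) for which uniqueness can fail when $\mathrm{Lip}_QB=1$. It also gives a necessary condition and a sufficient condition for a nonzero solution, both in terms of one energy $\Lambda(b)$. Section 3 treats $|b_j|\asymp j^{-\gamma}$. For innovations with finite fourth moment, it gives a criterion that is exact up to the deletion of finitely many coefficients. Section 4 relates (4) to the quadratic model as $B\to1$. Section 5 proves a fractional Brownian limit for the squares of a class of the new solutions. Section 6 contains the proofs.

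*Notation.* The letters $C,\delta$ stand for positive constants that may change from line to line. We write $\|\cdot\|_m$ for the norm in $L^m$, $\|\cdot\|$ for the $\ell^2$ norm of a sequence or matrix, and $\mu_4:=\mathrm E\zeta_0^4$. We put $b_j:=0$ for $j\le0$ and $\hat v(x):=\sum_jv_je^{\mathrm ijx}$. Integrals are over $[-\pi,\pi]$ with respect to normalized Lebesgue measure.

## 2 Stationary solution

The following assumptions hold in all theorems.

**(Z)** $\mathrm E\zeta_0=0$, $\mathrm E\zeta_0^2=1$, and the law of $\zeta_0$ has no atoms and has support $\mathbb R$.

**(B)** $\sum b_j^2=1$ and $\gcd\{j:b_j\ne0\}=1$.

If the g.c.d. exceeds one, (1) splits into separate equations along residue classes.

By ([6], Prop. 3), solving (1) is equivalent to solving

$$X_t=\sum_{s<t}b_{t-s}\zeta_s\,q(X_s),\qquad q(x):=Q(a+x).\tag{5}$$

Replacing $(b,q)$ by $(b/B,Bq)$ does not change (5). The boundary case is therefore $B=\mathrm{Lip}_Q=1$, and (4) corresponds to $q(x)=|x|$.

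Let $\mathcal F_t:=\sigma(\zeta_s,s\le t)$ and $\mathcal G_t:=\sigma(\zeta_s,X_{s+1},s\le t)$, both completed.

**Definition 1.** A process $\{X_t\}$ is a *weak solution* of (5) if $\{(\zeta_t,X_t)\}$ is stationary, $\mathrm EX_0^2<\infty$, each $\zeta_t$ is independent of $\mathcal G_{t-1}$, and (5) holds in $L^2$. It is a *solution* if, in addition, $X_t$ is $\mathcal F_{t-1}$-measurable.

A solution is thus a causal Bernoulli shift of the innovations. We apply the same terms to $r_t=\zeta_tq(X_t)$.

**Theorem 2.** *(i) Let $q$ be Lipschitz with constant $1$. Then (5) has at most one solution, unless $q(x)\equiv|x|$ or $q(x)\equiv-|x|$.*

*(ii) Let $q(x)=|x|$. Then either every weak solution is zero, or there is a unique solution $\{X^*_t\}$ with unit variance. In the second case $X_t^*\ne0$ a.s., and every weak solution has the form $\{\xi X_t^*\}$, where $\xi\ge0$ is independent of $\{\zeta_t\}$.*

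The case $q(x)=-|x|$ reduces to (ii) by changing the sign of the innovations. When $X^*$ exists, we put $r_t^*:=\zeta_t|X_t^*|$.

To decide between the two cases in (ii), define

$$p_j:=b_j^2,\qquad u_0:=1,\quad u_l:=\sum_{j=1}^lp_ju_{l-j},\qquad\rho_t:=\sum_jb_jb_{j+t},\qquad f:=|\hat b|^2.\tag{6}$$

Here $\rho$ and $f$ are the autocorrelation function and the normalized spectral density of any nonzero solution $\{X_t\}$. The *energy* of $b$ is

$$\Lambda(b):=\sum_{l,l'\ge1}u_lu_{l'}\rho_{l-l'}^2=\iint\Big|\frac{\hat p(x-y)}{1-\hat p(x-y)}\Big|^2f(x)f(y)\,\mathrm dx\,\mathrm dy\ \in(0,\infty].\tag{7}$$

The second equality is part of Lemma 8.

**Theorem 3.** *(i) If (4) has a nonzero solution, then $\Lambda(b)<\infty$.*

*(ii) If*

$$\mu_4\Lambda(b)\le1/2500,\tag{8}$$

*then (4) has a nonzero solution, and $\mathrm E(r_0^*)^4<\infty$.*

Part (i) requires no moment beyond the second, either of the innovations or of the solution. The constant in (8) is not optimized.

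**Remark 1.** The diagonal part $l=l'$ of (7) is the sum $\sum_{l\ge1}u_l^2$ of [9]. The off-diagonal part depends on the signs of the $b_j$.

**Remark 2.** Finiteness of $\Lambda(b)$ alone is not sufficient. Suppose $\sum|b_j|^m<\infty$ for some $1<m<2$, as holds throughout Section 3. The von Bahr–Esseen inequality [1], applied as in [6], gives
$$\mathrm E|X_0|^m\le2\,\mathrm E|\zeta_0|^m\sum|b_j|^m\;\mathrm E|X_0|^m.$$
Under (Z), $\mathrm E|\zeta_0|^m$ can be arbitrarily small, and then $X=0$.

**Remark 3.** Let $\zeta_0$ be symmetric and let $X^*$ exist. Then the variables $\eta_t:=\zeta_t\,\mathrm{sgn}X_t^*$ are i.i.d., and $X_t^*=\sum_{s<t}b_{t-s}\eta_sX_s^*$. Hence the LARCH equation with $a=0$ has a nonzero weak solution, although by Theorem 2(i) its only solution is zero. This resembles Tanaka's equation in continuous time.

## 3 Hyperbolically decaying coefficients

Fix $1/2<\gamma<1$ and put $\theta:=2\gamma-1\in(0,1)$. Let $\varphi_l:=\Gamma(l+\theta)/(\Gamma(\theta)\,l!)\asymp(1+l)^{\theta-1}$ be the coefficients of $(1-z)^{-\theta}$. Consider the Riesz energy of order $2\theta$ of the spectral density:

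$$I_\theta(b):=\iint\frac{f(x)f(y)}{|e^{\mathrm ix}-e^{\mathrm iy}|^{2\theta}}\,\mathrm dx\,\mathrm dy=\sum_{l,l'\ge0}\varphi_l\varphi_{l'}\rho_{l-l'}^2.\tag{9}$$

For $N\ge0$, let $b^{[N]}$ be the sequence $(b_j\mathbf 1(j>N))$ rescaled to unit norm.

**Theorem 4.** *(i) If $b_j=O(j^{-\gamma})$ and (4) has a nonzero solution, then $I_\theta(b)<\infty$.*

*(ii) Let $|b_j|\asymp j^{-\gamma}$ as $j\to\infty$, and let $\mu_4<\infty$. The following are equivalent:*

- *(a) $I_\theta(b)<\infty$;*
- *(b) for some $N$, equation (4) with coefficients $b^{[N]}$ has a nonzero solution;*
- *(c) for all large $N$, the sequence $b^{[N]}$ satisfies (8).*

**Corollary 5.** *(i) If $b_j=O(j^{-3/4})$, the only solution of (4) is zero.*

*(ii) If $b_j\sim\beta j^{d-1}$ with $\beta\ne0$ and $0<d<1/2$, the only solution of (4) is zero.*

*(iii) Let $\mu_4<\infty$ and $1/2<\gamma<3/4$. For almost every sequence of independent fair signs $\epsilon_j$ and all large $N$, equation (4) with $b_j\propto\epsilon_jj^{-\gamma}\mathbf 1(j>N)$ has a nonzero solution with finite fourth moment. Moreover, $\sum\rho_t^2<\infty$.*

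The exponent $3/4$ is therefore sharp. By (ii), the solution in (iii) disappears when every $b_j$ is replaced by $|b_j|$. This replacement does not affect the integrated ARCH equation with weights $b_j^2$, which has a nonzero solution by (8), Remark 1 and [9].

**Example 1 (Explicit signs).** The Rudin–Shapiro signs satisfy $\sup_x|\sum_{j\le n}\epsilon_je^{\mathrm ijx}|\le C\sqrt n$; see [15]. By summation by parts, $\sum\epsilon_jj^{-\gamma}e^{\mathrm ijx}$ is bounded for $\gamma>1/2$. Thus $f$ is bounded, (9) is finite for $\gamma<3/4$, and the conclusion of Corollary 5(iii) holds for these signs.

## 4 The quadratic model near the boundary

Let $0<\lambda_n<1$, $\lambda_n\to1$ and $c_n\ge0$. Let $\{r^n_t\}$ be the stationary solution, constructed in [6], of

$$r_t^n=\zeta_t\sigma_t^n,\quad\sigma_t^n=\sqrt{c_n^2+(a_n+X_t^n)^2},\quad X_t^n=\lambda_n\sum_{j\ge1}b_jr_{t-j}^n,\qquad a_n^2+c_n^2=1-\lambda_n^2.\tag{10}$$

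The last relation says that $\mathrm E(r_t^n)^2=1$.

**Theorem 6.** *(i) If (4) has no nonzero solution, then $r_t^n\to0$ in probability.*

*(ii) If (4) has a nonzero solution and $a_n=o(c_n)$, then $r_t^n\to r_t^*$ in $L^2$.*

*(iii) If (8) holds, then $r_t^n\to r_t^*$ in $L^2$ for every choice of $a_n,c_n$ in (10).*

By Corollary 5(ii), the long memory models of ([6], Sec. 4) fall under (i) for every $d$. Near the boundary their variance stays equal to one, but it is carried by events of vanishing probability. We do not know whether the restriction on $a_n$ in (ii) can be removed.

## 5 Strong dependence

Suppose that $r^*$ exists, $\mathrm E(r_0^*)^4<\infty$ and $\sum\rho_t^2<\infty$. Then

$$e_t:=(\zeta_t^2-1)(X_t^*)^2+2r_t^*\sum_{j\ge1}\rho_jr_{t-j}^*\tag{11}$$

is a stationary ergodic martingale difference sequence with finite variance. The variance is positive because, given $\mathcal F_{t-1}$, $e_t$ is a polynomial of degree two in $\zeta_t$.

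**Theorem 7.** *Under these three assumptions, let $b_j^2\sim\beta^2j^{-2\gamma}$ with $\beta\neq0$ and $1/2<\gamma<3/4$. Put $\theta=2\gamma-1$ and $H=2\gamma-1/2$. Then*

$$n^{-H}\sum_{t=1}^{[n\tau]}\big((r_t^*)^2-1\big)\to_{D[0,1]}\kappa B_H(\tau),\qquad\kappa^2=\frac{\theta\,\Gamma(1-2\theta)\sin(\pi\theta)}{\pi(1+2\theta)\,\beta^4\,\Gamma(1-\theta)^2}\,\mathrm Ee_0^2,\tag{12}$$

*where $B_H$ is a fractional Brownian motion with $\mathrm{Var}\,B_H(1)=1$.*

The theorem applies to the solutions of Corollary 5(iii) and Example 1. For positive coefficients $b_j\sim\beta j^{-\gamma}$ with $B<1$ and $a\ne0$, the Hurst index in ([6], Thm. 10) is $3/2-\gamma$. In (12) the dependence on $\gamma$ is reversed: faster decay gives stronger memory.

## 6 Proofs

Let $S=\sum d_j$ be a finite sum of martingale differences, where the first term may be a constant, and let $[S]:=(\sum d_j^2)^{1/2}$. We use Burkholder's inequalities [3], [4]:

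$$\|S\|_4\le3\|[S]\|_4,\qquad\|[S]\|_{3/2}\le2\|S\|_{3/2},\qquad\mathrm P([S]>x)\le3\|S\|_1/x.\tag{13}$$

They extend to convergent series by passing to the limit. For martingale differences $r_s$ and constants $v_s$, the first inequality gives

$$\Big\|\sum v_sr_s\Big\|_4\le3\|v\|\sup_s\|r_s\|_4.\tag{14}$$

*Proof of Theorem 2.* Let $k:=\min\{j:b_j\ne0\}$. Every weak solution can be written as

$$X_t=\alpha\zeta_{t-k}+y,\qquad\alpha=b_kq(X_{t-k}),\tag{15}$$

where $\alpha$ and $y$ are $\mathcal G_{t-k-1}$-measurable. We use the following consequence of (Z). Suppose an equality or a non-strict inequality holds a.s. between continuous functions of $\zeta_{t-k}$ and of variables independent of $\zeta_{t-k}$. Then a.s. it also holds with $\zeta_{t-k}$ replaced by every real number.

(i) Let $X\ne X'$ be two solutions. By orthogonality and stationarity, $\mathrm E(X_0-X_0')^2=\mathrm E(q(X_0)-q(X_0'))^2$. Since $q$ has Lipschitz constant 1,

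$$|q(X_t)-q(X_t')|=|X_t-X_t'|\quad\text{a.s.}\tag{16}$$

Such an equality forces $q$ to be affine with slope $\pm1$ between the two points.

Write (15) for both solutions. By (16), the event $A:=\{\alpha\ne\alpha'\}$ has positive probability. On $A$ the lines $\alpha z+y$ and $\alpha'z+y'$ meet at a point $(z_0,x_0)$, so that
$$X_t=x_0+\alpha w,\qquad X_t'=x_0+\alpha'w,\qquad w=\zeta_{t-k}-z_0.$$
Hence, a.s. on $A$, the function $q$ is affine with slope $\pm1$ between $x_0+\alpha w$ and $x_0+\alpha'w$ for every $w\ne0$. The corresponding open intervals cover $\mathbb R\setminus\{x_0\}$, and they also cover $x_0$ if $\alpha\alpha'<0$. Two cases remain.

Suppose first that $q$ is affine on $\mathbb R$. Then $D:=X-X'$ satisfies $D_t=\pm\sum_{s<t}b_{t-s}\zeta_sD_s$. With $\mathcal H_n:=\sigma(\zeta_s,s\ge-n)$ we obtain
$$\mathrm E[D_t|\mathcal H_n]=\pm\sum_{-n\le s<t}b_{t-s}\zeta_s\mathrm E[D_s|\mathcal H_n].$$
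By induction on $t$, these conditional expectations vanish. Letting $n\to\infty$ gives $D=0$, a contradiction.

Therefore $q(x)=\pm(q_0+|x-x_0|)$ with nonrandom $q_0,x_0$, and $\alpha\alpha'\ge0$ a.s. By stationarity, $q(X_t)q(X_t')\ge0$ a.s. It follows that, a.s. on $A$,
$$(q_0+|\alpha w|)(q_0+|\alpha'w|)\ge0\quad\text{for all }w.$$
Since $|\alpha|\ne|\alpha'|$ on $A$, this implies $q_0\ge0$. Finally, $\mathrm EX_0=0$ gives
$$\mathrm EX_0^2=\mathrm E(q_0+|X_0-x_0|)^2\ge q_0^2+x_0^2+\mathrm EX_0^2.$$
Thus $q_0=x_0=0$.

(ii) Let $X$ be a nonzero weak solution. Put $\bar X_t:=\mathrm E[X_t|\mathcal F_\infty]$ and $Y_t:=\mathrm E[|X_t|\,|\mathcal F_\infty]$. The family $(\zeta_s)_{s\ge t}$ is independent of $\mathcal G_{t-1}$, so both variables are $\mathcal F_{t-1}$-measurable. Conditioning in (5) gives $\bar X_t=\sum_{s<t}b_{t-s}\zeta_sY_s$, and hence $\mathrm E\bar X_0^2=\mathrm EY_0^2>0$. Since $|\bar X_t|\le Y_t$, we get $|\bar X_t|=Y_t$. So $\bar X$ is a nonzero solution. Normalize it to unit variance and call it $X^*$.

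By (15) and the absence of atoms, $\{X_{t-k}^*\ne0\}\subset\{X_t^*\ne0\}$ a.s. By stationarity these events coincide a.s., so they are tail events of $\{\zeta_t\}$. Therefore $X_t^*\ne0$ a.s.

Now let $X$ be any weak solution. Orthogonality gives $\mathrm EX_0X_0^*=\mathrm E|X_0||X_0^*|$, so $R_t:=X_t/X_t^*\ge0$. In the notation (15), a.s.
$$(\alpha z+y)(\alpha^*z+y^*)\ge0\quad\text{for all }z,\qquad\alpha^*\ne0.$$
The first factor must vanish where the second changes sign. The two factors are therefore proportional, and $R_t=\alpha/\alpha^*=R_{t-k}$.

Thus the whole sequence $\{R_t\}$ is $\mathcal G_s$-measurable for every $s$, and so it is independent of $\{\zeta_t\}$. In particular $\mathrm ER_t^2=\mathrm EX_t^2<\infty$. Taking second moments in
$$0=X_t-R_tX_t^*=\sum_jb_j(R_{t-j}-R_t)r_{t-j}^*$$
shows that $R_{t-j}=R_t$ whenever $b_j\ne0$. By (B), $R_t=\xi$ does not depend on $t$. If $X$ is a solution, then $\xi$ is both a function of $\{\zeta_t\}$ and independent of it, hence constant. This proves uniqueness. $\Box$

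The remaining proofs use four lemmas. For $b\in\ell^2$ and a nonnegative sequence $v=(v_l)_{l\ge0}$, put
$$\mathcal E(v,b):=\sum_{l,l'}v_lv_{l'}\rho_{l-l'}^2.$$

**Lemma 8.** *With the value $+\infty$ allowed,*

$$\sum_{i,j}\Big(\sum_lv_lb_{i-l}b_{j-l}\Big)^2=\mathcal E(v,b).\tag{17}$$

*Moreover, the sums and the integrals in (7) and (9) agree.*

*Proof.* The part of the left side of (17) with $i,j\le n$ equals $\sum_{l,l'}v_lv_{l'}(\sum_{i\le n}b_{i-l}b_{i-l'})^2$. Letting $n\to\infty$ gives (17) for finitely supported $v$, and gives "$\ge$" in general by Fatou's lemma. The same part involves only $v_0,\dots,v_n$, so the finitely supported case bounds it by $\mathcal E(v,b)$. This proves (17).

Since $\rho_t^2=\iint e^{\mathrm it(x-y)}f(x)f(y)\,\mathrm dx\,\mathrm dy$, for summable $v$ we have
$$\mathcal E(v,b)=\iint|\hat v(x-y)|^2f(x)f(y)\,\mathrm dx\,\mathrm dy.$$
Apply this to $\hat v=\lambda\hat p/(1-\lambda\hat p)$ and to $\hat v=(1-\lambda e^{\mathrm ix})^{-\theta}$, and let $\lambda\uparrow1$. The left sides converge monotonically. The integrands converge a.e. and are at most four times their limits, because $|1-z|\le2|1-\lambda z|$ for $|z|\le1$. So the integrals converge too, by dominated convergence or by Fatou's lemma. $\Box$

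Let $P_s:=\mathrm E[\,\cdot\,|\mathcal F_s]-\mathrm E[\,\cdot\,|\mathcal F_{s-1}]$, and put

$$K_{ij}:=\sum_{l\ge1}u_lb_{i-l}b_{j-l},\qquad h_i:=\sum_{l\ge1}u_lb_{i-l},\qquad\nu_i^2:=\sum_{j>i}K_{ij}^2.$$

Write $\widetilde K$ and $\widetilde h$ for the same sums taken over $l\ge0$. For $i\ge1$ we have $0\le K_{ii}\le\widetilde K_{ii}=u_i$. Under (B), Lemma 8 gives $\|K\|^2=\Lambda(b)$. Together with $\rho_0=1$, this yields

$$\sum_{i\ge1}u_i^2\le\Lambda(b),\qquad2\sum_{i\ge1}\nu_i^2\le\Lambda(b)\le\sum_{i\ge1}(u_i^2+2\nu_i^2).\tag{18}$$

The next lemma develops the separation of diagonal and off-diagonal terms used in the proof of ([6], Thm. 10). It holds for any $b\in\ell^2$.

**Lemma 9.** *Let $\{r_t\}$ be adapted and bounded in $L^2$. Suppose it satisfies (2) for $t\ge t_0$ and vanishes for $t<t_0$, where $t_0\ge-\infty$. Put $V_t:=\sum_jp_jr_{t-j}^2$. Then, for $i\ge1$ and $s=t-i\ge t_0$,*

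$$P_sV_t=u_i(\zeta_s^2-1)\sigma_s^2+2r_s\Big(ah_i+\sum_{j>i}K_{ij}r_{t-j}\Big).\tag{19}$$

*With $\widetilde h,\widetilde K$ in place of $h,K$, the right side equals $P_sr_t^2$, also for $i=0$.*

*Proof.* Fix $s$. Put $g_s:=(\zeta_s^2-1)\sigma_s^2=P_sr_s^2$ and
$$g_t:=2b_{t-s}r_s\Big(a+\sum_{v<s}b_{t-v}r_v\Big),\qquad t>s.$$
The expansion
$$(a+X_t)^2=a^2+V_t+2\sum_{v<t}b_{t-v}r_v\Big(a+\sum_{v'<v}b_{t-v'}r_{v'}\Big)$$
converges in $L^1$, and its last sum consists of martingale differences. Hence, for $t>s$,
$$P_sr_t^2=P_s\sigma_t^2=P_sV_t+g_t,\qquad P_sV_t=\sum_{v=s}^{t-1}p_{t-v}P_sr_v^2.$$
Solving this renewal equation gives $P_sr_t^2=\sum_{l=0}^iu_lg_{t-l}$ and $P_sV_t=\sum_{l=1}^iu_lg_{t-l}$. These are the stated formulas. $\Box$

*Proof of Theorem 3(i).* We may take $r=r^*$ and $X=X^*$. By (19),
$$D_i:=P_{-i}V_0=u_iX_{-i}^2(\zeta_{-i}^2-1)+2|X_{-i}|W_i\,\zeta_{-i},\qquad W_i:=\sum_{j>i}K_{ij}r_{-j}.$$
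The sums $\sum_{i=1}^nD_i=V_0-\mathrm E[V_0|\mathcal F_{-n-1}]$ have $L^1$ norm at most 2. By the third inequality in (13), $\sum_{i\ge1}D_i^2<\infty$ a.s.

We next bound $D_i$ from below in probability. We have $\|W_i\|_2=\nu_i$. By (13) and Jensen's inequality,
$$2\|W_i\|_{3/2}\ge\mathrm E\Big(\sum_{j>i}K_{ij}^2r_{-j}^2\Big)^{1/2}\ge\nu_i\,\mathrm E|r_0|.$$
On the other hand, Hölder's inequality gives
$$\mathrm E|W_i|^{3/2}\le\nu_i^{3/2}\big(\delta^{3/2}+\mathrm P(|W_i|\ge\delta\nu_i)^{1/4}\big).$$
So there is $\delta_1>0$ with $\mathrm P(|W_i|\ge\delta_1\nu_i)\ge2\delta_1$ for all $i$. Since $X_0\ne0$ a.s., there is also $\delta_2>0$ such that the events
$$\{|W_i|\ge\delta_1\nu_i,\ |X_{-i}|\ge\delta_2\}\in\mathcal F_{-i-1}$$
have probability at least $\delta_1$.

By the absence of atoms and compactness of the unit circle, there is $\delta_3>0$ such that
$$\mathrm P\big(|x(\zeta_0^2-1)+y\zeta_0|\ge\delta_3\sqrt{x^2+y^2}\big)\ge1/2\quad\text{for all }x,y\in\mathbb R.$$
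Conditioning on $\mathcal F_{-i-1}$, we obtain $\delta>0$ with
$$\mathrm P\big(D_i^2\ge\delta(u_i^2+\nu_i^2)\big)\ge2\delta\quad\text{for all }i\ge1.$$

We finish with the argument of Jeulin's lemma [13]. Choose $M$ so that $G:=\{\sum D_i^2\le M\}$ has probability at least $1-\delta$. Then
$$M\ge\sum_i\mathrm E[D_i^2\mathbf 1_G]\ge\delta^2\sum_i(u_i^2+\nu_i^2).$$
By (18), $\Lambda(b)<\infty$. $\Box$

**Lemma 10.** *In the setting of (10), every subsequence has a further subsequence along which $(\zeta,X^n)$ converges in distribution to $(\zeta,X)$, where $X$ is a weak solution of (4) with $\mathrm EX_0^2\le1$. If $X^*$ exists, we may also assume that $(\zeta,X^*,X^n)$ converges to $(\zeta,X^*,\xi X^*)$, where $\xi\ge0$ is independent of $\zeta$ and $\mathrm E\xi^2\le1$.*

*Proof.* Tightness in the product topology follows from $\mathrm E(X_t^n)^2\le1$. This bound, stationarity, and the independence required in Definition 1 all pass to the limit. Since $|\sigma_t^n-|X_t^n||\le|a_n|+c_n\to0$, Fatou's lemma gives
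$$\mathrm E\Big(X_t-\sum_{j\le J}b_j\zeta_{t-j}|X_{t-j}|\Big)^2\le\sum_{j>J}p_j.$$
So $X$ is a weak solution. The law of $(\zeta,X^*)$ does not depend on $n$, and the last claim follows from Theorem 2(ii). $\Box$

Denote by $u^n,K^n,h^n,\nu^n$ the quantities defined above for the coefficients $\lambda_nb$. Then $0\le u_l^n\le u_l\le1$, $u_l^n\to u_l$, and $\sum_{l\ge0}u_l^n=(1-\lambda_n^2)^{-1}$. In view of (17), the first two inequalities in (18) remain true for $u^n$ and $\nu^n$, with the same $\Lambda(b)$.

By the Cauchy–Schwarz inequality and $a_n^2\le1-\lambda_n^2$, for every $L\ge1$ we have

$$a_n^2\sum_i\Big(\sum_{l\ge L}u_l^nb_{i-l}\Big)^2=a_n^2\sum_{l,l'\ge L}u_l^nu_{l'}^n\rho_{l-l'}\le\Big(\sum_{l,l'\ge L}u_lu_{l'}\rho_{l-l'}^2\Big)^{1/2}.\tag{20}$$

**Lemma 11.** *Under (8), $\sup_n\mathrm E(\sigma_0^n)^4<\infty$.*

*Proof.* Fix $n$ and write $\Lambda=\Lambda(b)$. Let $r_t,\sigma_t$ be given by the recursion (10) for $t\ge t_0$, with $r_t=0$ for $t<t_0$. By induction, $\mathrm E\sigma_t^2\le1$ and $\mathrm E\sigma_t^4<\infty$. Fix $T$ and put $M:=\max_{t_0\le t\le T}\|\sigma_t^2\|_2$.

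For $s\le T$, both $\|r_s\|_4^2$ and $\|(\zeta_s^2-1)\sigma_s^2\|_2$ are at most $\sqrt{\mu_4}M$. So (19) and (14) give, for $t\le T$,
$$\|P_{t-i}V_t\|_2\le\sqrt{\mu_4}M(u_i^n+6\nu_i^n)+2|a_nh_i^n|.$$
The projections are orthogonal and sum to $V_t-\mathrm EV_t$. By (18) and (20),
$$\|V_t-\mathrm EV_t\|_2\le(1+3\sqrt2)\sqrt{\mu_4\Lambda}\,M+2\Lambda^{1/4}.$$
The first inequality in (13) and $\mathrm EV_t\le\lambda_n^2$ give
$$\|\sigma_t^2\|_2\le c_n^2+9\|a_n^2+V_t\|_2\le9+9\|V_t-\mathrm EV_t\|_2.$$
Since $9(1+3\sqrt2)<48$ and $\sqrt{\mu_4\Lambda}\le1/50$, we obtain
$$M\le9+0.96M+18\Lambda^{1/4}.$$
This bounds $M$ uniformly in $n$, $t_0$ and $T$. As $t_0\to-\infty$, $\sigma_0\to\sigma_0^n$ in $L^2$; see the proof of ([6], Thm. 4). Fatou's lemma completes the proof. $\Box$

*Proof of Theorem 3(ii).* By Lemma 11, the variables $(\sigma_0^n)^2$, which have mean one, are uniformly integrable. A limit $X$ from Lemma 10 therefore satisfies $\mathrm EX_0^2=1$ and $\mathrm EX_0^4<\infty$. By Theorem 2(ii), $X^*$ exists and $X=\xi X^*$. Since $\xi$ is independent of $X^*$ and is not a.s. zero, $\mathrm E(r_0^*)^4=\mu_4\mathrm E(X_0^*)^4<\infty$. $\Box$

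*Proof of Theorem 4.* (i) For $|x|\le\pi$,
$$|1-\hat p(x)|\le\sum_jp_j\min(2,j|x|)\le C|x|^\theta.$$
Also $1/(1-\hat p)=1+\hat p/(1-\hat p)$. Hence $I_\theta(b)\le C(1+\Lambda(b))$, which is finite by Theorem 3(i).

(ii) Theorem 3(ii) gives (c)$\Rightarrow$(b).

Assume (b). By part (i), $\sum\varphi_l^2\le I_\theta(b^{[N]})<\infty$. So $\theta<1/2$, and the kernel in (9) is integrable. Since $f\le2|\hat b^{[N]}|^2+2N$, (a) follows.

Assume (a). We first show that

$$I_\theta\big(b\,\mathbf 1(\cdot>N)\big)\to0,\qquad N\to\infty.\tag{21}$$

Consider the matrix $A_{il}:=b_{i-l}\sqrt{\varphi_l}$. The Gram matrix of its columns has entries $\sqrt{\varphi_l\varphi_{l'}}\,\rho_{l-l'}$. Thus $A$ belongs to the Schatten class $S_4$, and
$$\|A\|_{S_4}^4=\mathrm{tr}(A^*A)^2=I_\theta(b).$$
Replacing $b$ by $b\,\mathbf 1(\cdot>N)$ replaces $A$ by $T_NA:=(A_{il}\mathbf 1(i-l>N))$.

By Macaev's theorem ([10], Ch. III, §6), the triangular truncation $T_0$ is a bounded operator on $S_4$. Shifting the row index shows that the $T_N$ are uniformly bounded. Matrices with finitely many nonzero entries are dense in $S_4$, and each of them is annihilated by $T_N$ for large $N$. Hence $\|T_NA\|_{S_4}\to0$, which is (21).

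Now take $N$ large and put $v_j:=(b_j^{[N]})^2\asymp N^\theta j^{-1-\theta}\mathbf 1(j>N)$. For $0<|x|\le\pi$, let $J:=\max(N,\lceil2\pi/|x|\rceil)$. Then $|\sum_{J<j\le2J}\cos jx|\le\pi/|x|\le J/2$, so
$$|1-\hat v(x)|\ge\sum_{J<j\le2J}v_j(1-\cos jx)\ge\delta\min\big(1,(N|x|)^\theta\big).$$
Since $|\hat v|\le1$, it follows that
$$\Big|\frac{\hat v(x)}{1-\hat v(x)}\Big|^2\le C|\hat v(x)|^2+C(N|x|)^{-2\theta}.$$
We also have $v_l\le CN^{-\theta}\varphi_l$. Therefore
$$\Lambda(b^{[N]})\le C\mathcal E(v,b^{[N]})+CN^{-2\theta}I_\theta(b^{[N]})\le CN^{-2\theta}I_\theta(b^{[N]})\le CI_\theta\big(b\,\mathbf 1(\cdot>N)\big).$$
The last step holds because $I_\theta$ is homogeneous of degree four and $\sum_{j>N}b_j^2\asymp N^{-\theta}$. Now (21) gives (c). $\Box$

*Proof of Corollary 5.* (i) For $\theta=1/2$ we have $I_\theta(b)\ge\sum\varphi_l^2=\infty$. Apply Theorem 4(i).

(ii) Here $\gamma=1-d$ and $\theta=1-2d$. We have $\rho_t\sim\beta^2\mathrm B(d,1-2d)\,t^{-\theta}$, where $\mathrm B$ is the beta function; see [7]. Moreover, $\sum_l\varphi_l\varphi_{l+t}\ge\delta t^{2\theta-1}$. For large $t$, the terms of (9) with $l'-l=t$ therefore sum to at least $\delta/t$. So $I_\theta(b)=\infty$, and Theorem 4(i) applies.

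(iii) Start with $b_j\propto\epsilon_jj^{-\gamma}$, $j\ge1$. For $t\ne0$ the products $\epsilon_j\epsilon_{j+t}$ are orthonormal, so
$$\mathrm E\sum_{t\ne0}\rho_t^2=\sum_{t\ne0}\sum_jp_jp_{j+t}\le1.$$
Hence, for almost every choice of signs, $\sum\rho_t^2<\infty$. Since $\theta<1/2$, this gives $I_\theta(b)\le\|\varphi\|^2\sum\rho_t^2<\infty$. Apply Theorems 4(ii) and 3(ii). The condition $\sum\rho_t^2<\infty$ means $\hat b\in L^4$, so it is inherited by $b^{[N]}$. $\Box$

*Proof of Theorem 6.* Part (i) follows from Lemma 10 and Theorem 2(ii).

For (ii) and (iii), it suffices to show that $\xi=1$ for every limit in Lemma 10. Indeed, then $r_0^n-r_0^*\to0$ in probability. Since $\|r_0^n\|_2=\|r_0^*\|_2$, the convergence holds in $L^2$.

(ii) By orthogonality and $\mathrm EX_0^*=0$,
$$\mathrm E[X_0^*(a_n+X_0^n)]=\lambda_n\mathrm E[|X_0^*|\sigma_0^n].$$
Also $\mathrm E[|X_0^*|\sigma_0^n]\le1$. Hence
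$$1-\lambda_n\ge\mathrm E\big[|X_0^*|\sigma_0^n-X_0^*(a_n+X_0^n)\big]\ge\mathrm E\big[|X_0^*|(\sigma_0^n-|a_n+X_0^n|)\big]\ge\frac{c_n^2}2\,\mathrm E\frac{|X_0^*|}{\sigma_0^n}.$$
The assumption $a_n=o(c_n)$ gives $2(1-\lambda_n)/c_n^2\to1$. Along the subsequence, $\sigma_0^n/|X_0^*|$ converges in distribution to $\xi$. By Fatou's lemma, $\mathrm E[1/\xi]\le1$. Since $\mathrm E\xi\le1$, we get $\mathrm E[\xi+1/\xi]\le2$, and therefore $\xi=1$ a.s.

(iii) By Lemma 11, $\mathrm E\xi^2=1$ and $\mathrm E\xi^4<\infty$. For $N\ge1$ put
$$\Pi_N^n:=\mathrm E[(r_0^n)^2|\mathcal F_{-N}]-1=\sum_{i\ge N}P_{-i}(r_0^n)^2.$$
Lemmas 9 and 11, together with (14), give
$$\|\Pi_N^n\|_2\le C\Big(\sum_{i\ge N}\sum_j(\widetilde K_{ij}^n)^2\Big)^{1/2}+2|a_n|\,\|\widetilde h^n\|.$$
By (17) and dominated convergence,
$$\|\widetilde K-\lambda_n^{-2}\widetilde K^n\|^2=\mathcal E(u-u^n,b)\to0.$$
By (20), for every $L\ge1$,
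$$|a_n|\,\|\widetilde h^n\|\le|a_n|L+\Big(\sum_{l,l'\ge L}u_lu_{l'}\rho_{l-l'}^2\Big)^{1/4},$$
so $|a_n|\,\|\widetilde h^n\|\to0$. As $\|\widetilde K\|<\infty$, it follows that $\varepsilon_N:=\limsup_n\|\Pi_N^n\|_2$ tends to zero as $N\to\infty$.

By the Cauchy–Schwarz inequality,
$$\big|\mathrm E[(r_0^n)^2|r_{-N}^n|]-\mathrm E|r_0^n|\big|\le\|\Pi_N^n\|_2.$$
The bound on fourth moments allows us to pass to the limit along the subsequence:
$$\big|\mathrm E\xi^3\;\mathrm E[(r_0^*)^2|r_{-N}^*|]-\mathrm E\xi\;\mathrm E|r_0^*|\big|\le\varepsilon_N.$$
As $N\to\infty$, $\mathrm E[(r_0^*)^2|\mathcal F_{-N}]\to1$ in $L^2$. We conclude that $\mathrm E\xi^3=\mathrm E\xi$, that is, $\mathrm{Cov}(\xi^2,\xi)=0$. A nonnegative variable with this property is constant, so $\xi=1$. $\Box$

*Proof of Theorem 7.* Write $r=r^*$. By Theorem 3(i) and (18), $u\in\ell^2$, and (6) gives $\hat u=1/(1-\hat p)$ a.e. We approximate $r_t^2-1$ by the linear process
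$$Z_t:=\sum_{l\ge0}u_le_{t-l}.$$

Since $\sum_{j>n}p_j\sim\beta^2\theta^{-1}n^{-\theta}$, the Abelian theorem for characteristic functions gives
$$|1-\hat p(x)|\sim\beta^2\theta^{-1}\Gamma(1-\theta)|x|^\theta,\qquad x\to0.$$
Put $F_n(x):=|\sum_{t=1}^ne^{\mathrm itx}|^2$. The standard variance asymptotics for a spectral density with a power singularity at zero (see [7]) yield

$$\mathrm{Var}\Big(\sum_{t=1}^nZ_t\Big)=\mathrm Ee_0^2\int F_n(x)|\hat u(x)|^2\,\mathrm dx\sim\kappa^2n^{2H}.\tag{22}$$

Set $u_i:=0$ for $i<0$, and $\Delta_{ij}:=\widetilde K_{ij}-u_i\rho_{j-i}$ for $i,j\in\mathbb Z$. By Lemma 9 and (11), for all $s$ and $t$,
$$P_s(r_t^2-1-Z_t)=2r_s\sum_{v<s}\Delta_{t-s,t-v}\,r_v.$$
The Fourier transform of $\widetilde K$ is $\hat u(x+y)\hat b(x)\hat b(y)$. This is immediate when $u$ is truncated, and (17) allows us to remove the truncation. The transform of $(u_i\rho_{j-i})$ is $\hat u(x+y)\hat b(-y)\hat b(y)$.

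By orthogonality of the projections, (14) and Parseval's identity,

$$\mathrm E\Big(\sum_{t=1}^n(r_t^2-1-Z_t)\Big)^2\le C\sum_{s,v}\Big(\sum_{t=1}^n\Delta_{t-s,t-v}\Big)^2=C\int F_n(z)|\hat u(z)|^2\omega(z)\,\mathrm dz,\tag{23}$$

where
$$\omega(z):=\int|\hat b(y)|^2|\hat b(z-y)-\hat b(-y)|^2\,\mathrm dy\le\|\hat b\|_4^2\,\|\hat b(\cdot+z)-\hat b\|_4^2.$$
As $\hat b\in L^4$, the function $\omega$ is bounded and tends to zero as $z\to0$. Outside any neighbourhood of zero, $F_n$ is bounded uniformly in $n$. Comparison with (22) shows that (23) is $o(n^{2H})$.

In particular, $\mathrm E(\sum_{t=1}^n(r_t^2-1))^2\le Cn^{2H}$. Since $2H>1$, this bound and stationarity give tightness in (12).

It remains to find the finite-dimensional limits of the partial sums of $Z$. The following argument is standard; compare Peligrad and Utev [14]. A linear combination of the variables $n^{-H}\sum_{t=1}^{[n\tau_m]}Z_t$ has the form $\sum_sv_{ns}e_s$. By (22) and stationarity, its variance $\mathrm Ee_0^2\sum_sv_{ns}^2$ tends to the variance of the same combination of the $\kappa B_H(\tau_m)$.

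Since $u\in\ell^2$, we have $\sum_s(v_{ns}-v_{n,s-1})^2=O(n^{-2H})$. Consequently
$$\max_sv_{ns}^2\le\sum_s|v_{ns}^2-v_{n,s-1}^2|\to0.$$
This gives the Lindeberg condition. It also shows that, in the sum
$$\sum_sv_{ns}^2\big(\mathrm E[e_s^2|\mathcal F_{s-1}]-\mathrm Ee_0^2\big),$$
the bracket may be replaced by its average over any fixed number of consecutive values of $s$, with an error tending to zero in $L^1$. By the mean ergodic theorem, the sum therefore tends to zero in $L^1$. The martingale central limit theorem completes the proof. $\Box$

## References

[1] B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36 (1965), 299–303.

[2] P. Brémaud and L. Massoulié. Hawkes branching point processes without ancestors. *J. Appl. Probab.* 38 (2001), 122–135.

[3] D. L. Burkholder. Distribution function inequalities for martingales. *Ann. Probab.* 1 (1973), 19–42.

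[4] D. L. Burkholder. Sharp inequalities for martingales and stochastic integrals. *Astérisque* 157–158 (1988), 75–94.

[5] R. Douc, F. Roueff and P. Soulier. On the existence of some ARCH($\infty$) processes. *Stochastic Process. Appl.* 118 (2008), 755–761.

[6] P. Doukhan, I. Grublytė and D. Surgailis. A nonlinear model for long memory conditional heteroscedasticity. *Lith. Math. J.* 56 (2016), 164–188. arXiv:1502.00095.

[7] L. Giraitis, H. L. Koul and D. Surgailis. *Large Sample Inference for Long Memory Processes.* Imperial College Press, 2012.

[8] L. Giraitis, P. M. Robinson and D. Surgailis. A model for long memory conditional heteroscedasticity. *Ann. Appl. Probab.* 10 (2000), 1002–1024.

[9] L. Giraitis, D. Surgailis and A. Škarnulis. Stationary integrated ARCH($\infty$) and AR($\infty$) processes with finite variance. *Econometric Theory* 34 (2018), 1159–1179.

[10] I. C. Gohberg and M. G. Krein. *Theory and Applications of Volterra Operators in Hilbert Space.* Amer. Math. Soc., 1970.

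[11] I. Grublytė and A. Škarnulis. A generalized nonlinear model for long memory conditional heteroscedasticity. *Statistics* 51 (2017), 123–140. arXiv:1509.01708.

[12] A. Hammond and S. Sheffield. Power law Pólya's urn and fractional Brownian motion. *Probab. Theory Related Fields* 157 (2013), 691–719.

[13] T. Jeulin. Sur la convergence absolue de certaines intégrales. *Séminaire de Probabilités XVI*, Lecture Notes in Math. 920, Springer, 1982, 248–256.

[14] M. Peligrad and S. Utev. Central limit theorem for stationary linear processes. *Ann. Probab.* 34 (2006), 1608–1622.

[15] W. Rudin. Some theorems on Fourier coefficients. *Proc. Amer. Math. Soc.* 10 (1959), 855–859.
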